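# An Arcsine Law for Bayesian Variable Selection Under Sample Selection and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under moment and regularity conditions, Bayesian variable selection (BVS) in the Gaussian Heckman model converges to a Kullback–Leibler projection of the truth. We ask what it selects when the outcome has two Pareto tails of index $\nu<2$, so that no projection exists. The number of covariates is fixed. In any given model, with finite-variance covariates and selection probabilities strictly between zero and one, the maximum likelihood estimator and the posterior are governed by one statistic: the share of the sum of squares due to positive outcomes. This share converges to a generalized arcsine law. When it is sufficiently unbalanced, the fitted correlation stays away from zero and the outcome coefficients diverge. For Gaussian covariates, probit selection and additive independent heavy-tailed noise, we identify the selected model under local and non-local priors. With positive limiting probability, every selection variable enters the outcome equation, even if the data are missing at random. For Cauchy noise this probability is $(4/\pi)\arcsin\sqrt{\min(q^*,1/2)}$, and otherwise no outcome variable is selected. We give a closed-form lower bound for the threshold $q^*$, which is exact under an explicit condition. False inclusions also occur for some finite-variance normal mixture errors.

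**Keywords:** arcsine law, exclusion restrictions, infinite variance, non-local priors, sample selection models.

## 1 Introduction

Sample selection models correct for outcomes that are missing not at random by coupling an outcome equation to a selection equation (Heckman, 1979). Their reliability depends largely on exclusion restrictions, that is, on covariates that affect selection but not the outcome. Formal variable selection lets the data propose such covariates, through the Adaptive LASSO (Ogundimu, 2022), spike-and-slab priors (Iqbal et al., 2023), or local and non-local priors (Iqbal et al., 2025). Song (2026) studies minimax support recovery under Gaussian selection.

These methods assume normal errors, although typical outcomes, such as medical expenditures, have long tails. Non-normality has long been known to bias related likelihood estimators (Arabmazar and Schmidt, 1982). Zhelonkin et al. (2016) showed that the two-step estimator has an unbounded influence function, and Marchenko and Genton (2012) proposed Student-$t$ errors. The closest work on variable selection is Iqbal et al. (2025). Under moment and regularity conditions, they prove that the Laplace-approximated posterior concentrates on a Kullback–Leibler optimal model. In their simulations, contamination inflates the error scale and shrinks the standardized coefficients, which costs power but removes false positives. Rossell and Rubio (2018) likewise find that power is what mainly suffers in linear regression.

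This suggests that heavier tails can only make the procedure more conservative. We show otherwise, by determining what it selects when the variance is infinite. Once a few extreme outcomes have inflated the scale, the other standardized outcomes are close to zero. The outcome equation is then a spare linear predictor, which the likelihood can use to improve its fit to the missingness indicators. This requires a non-zero correlation, whose cost falls on the extreme outcomes in one tail only. Whether the trade pays depends on the balance between the tails, and that balance remains random in the limit.

For outcomes with two Pareto tails of index $\nu<2$, we obtain the limit law of the estimator in any fixed model, under weak conditions on the covariates and the selection mechanism. For Gaussian covariates, probit selection and additive independent noise, we also obtain the limit law of the selected model. In that setting, suppose that $1<\nu<2$, that the data are missing at random, and that an exclusion restriction exists. Then BVS that ignores sample selection is consistent, while BVS that models it is not.

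Posteriors can fail to settle when several parameters minimize the Kullback–Leibler divergence (Berk, 1966). Self-normalized statistics and standard errors also have non-standard limits under infinite variance (Logan et al., 1973; Egger et al., 2026). Here the average log-likelihood itself has a random limit, and so does the selected model. To our knowledge, this has not been described for sample selection models.

Sections 2 and 3 give the model and the priors. Section 4 states the results, Section 5 evaluates them on a published design, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Sample selection models

Let $\mathbf x_i\in\mathbb R^p$, with $p$ fixed, and let $\mathbf z_i=(1,\mathbf x_i^\top)^\top$. The fitted model is
$$y_i=\mathbf z_i^\top\boldsymbol\beta+\sigma\epsilon_{1,i},\qquad s_i=1\{\mathbf z_i^\top\boldsymbol\alpha+\epsilon_{2,i}>0\},$$
where the errors are standard bivariate normal with correlation $\rho$, and $y_i$ is observed only if $s_i=1$. Put
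$$\tau=1/\sigma,\qquad \boldsymbol\theta=\boldsymbol\beta/\sigma,\qquad r=\sqrt{1-\rho^2},\qquad k=\rho/r .$$
Write $L=\log\Phi$, $\lambda=L'=\phi/\Phi$ and $\delta(t)=-\lambda'(t)=\lambda(t)\{\lambda(t)+t\}\in(0,1)$. Up to a constant, the log-likelihood is
$$\ell_n=\sum_{i=1}^n(1-s_i)L(-A_i)+\sum_{i=1}^n s_i\left[\log\tau-\frac{U_i^2}{2}+L\!\left(\frac{A_i+\rho U_i}{r}\right)\right],\tag{1}$$
where $A_i=\mathbf z_i^\top\boldsymbol\alpha$ and $U_i=\tau y_i-\mathbf z_i^\top\boldsymbol\theta$. It is concave for fixed $\rho$ (Olsen, 1982).

## 3 Bayesian variable selection

A model is a pair $\gamma=(\gamma^O,\gamma^S)$ of subsets of $\{1,\dots,p\}$, listing the slopes in the outcome and selection equations. Its size is $d_\gamma=|\gamma^O|+|\gamma^S|$. Intercepts are always included.

We use the independent priors of Iqbal et al. (2025). The active slopes in $\boldsymbol\theta$ and $\boldsymbol\alpha$ receive either local $g$-priors on the unit-information scale or non-local product moment (MOM) priors (Johnson and Rossell, 2012). The MOM density is proportional to a normal density times the product of the squared slopes. The intercepts are normal, $\tau$ is Gamma with shape $a_\tau$, and $(\rho+1)/2$ is Beta. Hyperparameters are fixed, every model has positive prior probability, and the parameter space is not truncated. The Bayes factors $B_{\gamma,\gamma'}$ and the probabilities $\pi(\gamma\mid\mathbf y,\mathbf s)$ use exact marginal likelihoods.

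## 4 Theoretical results

The observations are independent and identically distributed. Write $p_1=P(s=1)$, $E_1=E(\,\cdot\mid s=1)$, $n_1=\sum_is_i$ and $t_\pm=\max(\pm t,0)$. We use the following assumptions.

- **C1.** $E|\mathbf x|^2<\infty$, $E[\mathbf z\mathbf z^\top]$ is non-singular, and $0<P(s=1\mid\mathbf x)<1$ almost surely.
- **C2.** For some $\nu\in(0,2)$, $t^\nu P(s=1,\ \pm y>t)\to c_\pm\in(0,\infty)$ as $t\to\infty$.
- **C3.** The data satisfy
$$s=1\{\mathbf z^\top\boldsymbol\alpha^\circ+\epsilon>0\},\qquad y=\mathbf z^\top\boldsymbol\beta^\circ+\kappa\epsilon+e,$$
where $\mathbf x\sim N(0,\Sigma)$, $\epsilon\sim N(0,1)$ and $e$ are independent, $\Sigma$ is non-singular, and $\boldsymbol\alpha^\circ$ has a non-zero slope.

Let $S=\{j\ge1:\alpha_j^\circ\ne0\}$ and $O=\{j\ge1:\beta_j^\circ\ne0\}$, so that the exclusion restrictions are $S\setminus O$. Assumption C3 implies C1, and $\kappa=0$ means that the data are missing at random. Under C3, $y-e$ has Gaussian tails, so C2 is equivalent to $t^\nu P(\pm e>t)\to c_\pm/p_1$.

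### 4.1 The limit of the likelihood

Define
$$\sigma_n^2=\frac1{n_1}\sum_is_iy_i^2,\qquad Q_n=\frac{\sum_is_i(y_i)_+^2}{\sum_is_iy_i^2}.$$
Under C2, $\sigma_n$ is of exact order $n^{1/\nu-1/2}$ in probability. Moreover, $Q_n$ converges in distribution to a variable $Q$ with the generalized arcsine law of Lamperti (1958),
$$P(Q\le q)=\frac{2}{\pi\nu}\arg\left\{c_+(1-q)^{\nu/2}+c_-q^{\nu/2}\exp(\mathrm i\pi\nu/2)\right\},\qquad 0\le q\le1.\tag{2}$$
Put $\Lambda(q)=P\{\min(Q,1-Q)<q\}$. If $\nu=1$ and $c_+=c_-$, as for Cauchy noise, then
$$\Lambda(q)=\frac4\pi\arcsin\sqrt{\min(q,1/2)}.$$

The other ingredients depend only on the law of $(\mathbf x,s)$. With $A=\mathbf z^\top\boldsymbol\alpha$, $V=\mathbf z^\top\mathbf v$ and $Z=(A+\rho V)/r$, let
$$G(\boldsymbol\alpha,\mathbf v,\rho)=E\left[(1-s)L(-A)+s\{L(Z)-V^2/2\}\right].$$
Let $H_\gamma(\rho)$ be the maximum of $G$ when the slopes of $\mathbf v$ and $\boldsymbol\alpha$ are restricted to $\gamma^O$ and $\gamma^S$. It is even in $\rho$ and is attained at a unique point $(\boldsymbol\alpha_\gamma(\rho),\mathbf v_\gamma(\rho))$. Set $w(\rho,q)=1-q$ for $\rho\ge0$ and $w(\rho,q)=q$ for $\rho<0$. The limiting profile criterion and its threshold are
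$$\Psi_\gamma(\rho,q)=H_\gamma(\rho)-\frac{p_1}2\log\{1+w(\rho,q)k^2\},\qquad
q_\gamma=\sup_{0<\rho<1}\frac{\exp[2\{H_\gamma(\rho)-H_\gamma(0)\}/p_1]-1}{k^2}.\tag{3}$$

**Proposition 1.** *Assume C1 and C2, and fix a model $\gamma$.*

(i) *For all but countably many $q\in(0,1)$, $\Psi_\gamma(\cdot,q)$ has a unique maximizer $\rho_\gamma(q)$. It is zero if $\min(q,1-q)>q_\gamma$. It is non-zero, with the sign of $q-1/2$, if $\min(q,1-q)<q_\gamma$.*

(ii) *The maximum likelihood estimator under $\gamma$ exists with probability tending to one, and*
$$(\hat\rho,\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})\xrightarrow{d}\big(\varrho,\ \boldsymbol\alpha_\gamma(\varrho),\ -\mathbf v_\gamma(\varrho)\big),\qquad\varrho=\rho_\gamma(Q).$$
*Under $\gamma$, the posterior mass of any ball of fixed radius about this estimator tends to one in probability.*

(iii) *$P(\varrho\ne0)=\Lambda(q_\gamma)$. Jointly with (ii), $\hat{\boldsymbol\beta}/\sigma_n$ converges to a limit that is non-zero exactly when $\varrho\ne0$.*

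The limit involves neither the true outcome coefficients nor the true dependence between the equations, except through $c_+/c_-$. The sign of the reported selection bias records which tail happened to carry more of the sum of squares.

### 4.2 The threshold

Suppose that $P(s=1\mid\mathbf x)=\Phi(A^\circ)$, with $A^\circ=\mathbf z^\top\boldsymbol\alpha^\circ$, and write $\lambda^\circ=\lambda(A^\circ)$. Let $g_\gamma$ be the least squares projection of $\lambda^\circ$ on $1$ and $(x_j)_{j\in\gamma^O}$ among selected units. Define
$$a=E_1[A^\circ\lambda^\circ],\qquad K=E_1\left[\frac{\lambda^\circ}{\lambda^\circ+A^\circ}\right],\qquad \underline q_\gamma=a+E_1[g_\gamma^2].$$

**Proposition 2.** *Assume C1 and probit selection, and let $\gamma^S\supseteq S$.*

(i) *$q_\gamma\ge\underline q_\gamma$, with equality if $(a_++K)/3\le\underline q_\gamma\le1/2$.*

(ii) *Under C3, let $D^2=\operatorname{Var}(A^\circ+\epsilon)$ and $m=\Phi^{-1}(p_1)$. Let $R_\gamma^2$ be the squared multiple correlation of $A^\circ+\epsilon$ with $(x_j)_{j\in\gamma^O}$. Then*
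$$\underline q_\gamma=\frac{\delta(m)}{D^2\{1-\delta(m)R_\gamma^2\}}>0,\tag{4}$$
*and $\Lambda(q_\gamma)=\Lambda(\underline q_\gamma)$ whenever $\underline q_\gamma\ge1/2$ or*
$$|m|+\frac{3D}2\le\frac{3\{\lambda(m)+m\}}{1-\delta(m)R_\gamma^2}.\tag{5}$$

The bound (4) is positive also for the true model $(O,S)$. Thus, under C2 and C3, the estimator diverges with positive limiting probability even when strong and valid exclusion restrictions are imposed.

### 4.3 The selected model

Let $q^*$ be the threshold (3) of the full model, and let
$$E_n=\{\min(Q_n,1-Q_n)<q^*\}.$$
Under C2 and C3, $P(E_n)\to\Lambda(q^*)>0$. Define a random model $\gamma_n$ by $\gamma_n^S=S$ and the following choice of $\gamma_n^O$.

| Regime | On $E_n$ | Off $E_n$ |
|---|---|---|
| $0<\nu\le1$, any $\kappa$ | $S$ | $\varnothing$ |
| $1<\nu<2$, $\kappa=0$ | $O\cup S$ | $O$ |
| $1<\nu<2$, $\kappa\ne0$ | $O\cup S$ | $O\cup S$ |

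The main result is that the posterior concentrates on this model.

**Proposition 3.** *Assume C2 and C3. Under either prior, $\pi(\gamma_n\mid\mathbf y,\mathbf s)\xrightarrow{P}1$. More precisely:*

(i) *On the event $\gamma\supset\gamma_n$, $B_{\gamma,\gamma_n}$ is $\mathcal O_p\{n^{-(d_\gamma-d_{\gamma_n})/2}\}$ for the local prior and $\mathcal O_p\{n^{-3(d_\gamma-d_{\gamma_n})/2}\}$ for the MOM prior.*

(ii) *On the event $\gamma\not\supseteq\gamma_n$, $B_{\gamma,\gamma_n}$ tends to zero in probability faster than any power of $n$.*

The bounds in (i) are the usual rates for regular models (Johnson and Rossell, 2010), so the posterior model probabilities give no warning. For $\nu\le1$, the selected outcome variables do not depend on $\boldsymbol\beta^\circ$ at all. For $1<\nu<2$ with true selection bias, every exclusion restriction is lost. The remaining regime allows a comparison with ignoring selection.

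**Corollary 1.** *Assume C2 and C3, with $1<\nu<2$, $\kappa=0$ and $S\setminus O\ne\varnothing$. The posterior probability of the true model $(O,S)$ converges in distribution to a Bernoulli variable with mean $1-\Lambda(q^*)<1$. If $\rho$ is instead fixed at zero, it converges in probability to one.*

The mechanism also operates at finite variance, where it changes the Kullback–Leibler projection itself.

**Proposition 4.** *Fix the parameters in C3, with $\kappa=0$. There is a two-component normal mixture for $e$ under which every maximizer of the expected log-likelihood of the full model has $\rho\ne0$, and has $\theta_j\ne0$ for all $j\in S\setminus O$. If $q^*>1/2$, the mixture can be a symmetric contaminated normal.*

## 5 An example

Consider the exclusion restriction design of Iqbal et al. (2025, Sections 6.1 and 6.5), taking the covariates to be standard normal with correlations $0.5^{|i-j|}$. The selection intercept is $1.5$ and the active selection slopes are $(0.5,1,1,1.5,1.5)/\sqrt2$. The supports are $S=\{1,\dots,5\}$ and $O=\{1,2,4,5\}$.

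Here $D^2\approx8.203$, $m\approx0.524$ and $\delta(m)\approx0.507$. For the full model $R_\gamma^2=1-D^{-2}$, and the two sides of (5) are approximately $4.82$ and $5.52$. Hence (4) is exact, and $q^*\approx0.112$. Proposition 3 gives the following limits.

- If the outcome error is an independent Student-$t$ variable with $1.5$ degrees of freedom, $x_3$ wrongly enters the outcome equation with probability about $0.15$.
- If it is an independent Cauchy variable, the outcome equation consists of $x_1,\dots,x_5$ with probability about $0.43$ and is otherwise empty. The same holds if $\boldsymbol\beta^\circ=0$.
- If the Student-$t$ noise is added to the original correlated normal outcome error, $x_3$ enters with probability one.

## 6 Discussion

An inflated error scale need not shrink $\boldsymbol\beta/\sigma$ in a sample selection model, because $\boldsymbol\beta$ can grow with $\sigma$ in order to fit the missingness indicators. On $E_n$ the resulting gain in log-likelihood is of order $n$, so recalibrating the fixed prior dispersions cannot offset it. There is no conflict with the consistency result of Iqbal et al. (2025), whose moment conditions exclude C2.

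Several restrictions remain. The results are asymptotic and concern exact marginal likelihoods, not their Laplace approximations. Both tails must have the same index, and Proposition 3 uses Gaussian covariates. We have proved $q_\gamma=\underline q_\gamma$ only under the conditions of Proposition 2. Outside them, the threshold is given by the finite-dimensional maximization (3), and we do not know whether the lower bound is always attained for Gaussian covariates.

## Appendix

The letters $c$ and $C$ denote positive constants that may change between occurrences. A bound on random quantities means that the constants can be chosen so that it holds, for all large $n$, with probability as close to one as desired.

### A.1 Preliminary results

Since $y_+y_-=0$, C2 gives, for $t_1,t_2\ge0$,
$$E\exp\{-n^{-2/\nu}s(t_1y_+^2+t_2y_-^2)\}=1-n^{-1}\Gamma(1-\nu/2)\big(c_+t_1^{\nu/2}+c_-t_2^{\nu/2}\big)+o(n^{-1}).$$
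The two sums $n^{-2/\nu}\sum_is_i(y_i)_\pm^2$ therefore converge jointly to a common multiple of $c_\pm^{2/\nu}X_\pm$, where $X_\pm$ are independent standard positive stable variables of index $\nu/2$. By Lamperti (1958), see also James (2010, Proposition 2.3), $(X_+/X_-)^{\nu/2}$ has density proportional to $\{1+2t\cos(\pi\nu/2)+t^2\}^{-1}$ on $t>0$. This gives (2) and the order of $\sigma_n$. In particular, $Q$ has no atoms.

**Lemma 1.** *For all real $t$ and $d$, we have $L(t)\le-t_-^2/2$ and*
$$|L(t+d)-L(t)+d_-^2/2|\le(1+|t|)|d|,\tag{6}$$
$$|L(t+d)-L(t)-\lambda(t)d+d_-^2/2|\le\min\{d^2,\ 2(1+|t|)|d|\}.\tag{7}$$

*Proof.* The first claim is the Gaussian tail bound. The function $\lambda(t)$ decreases, and $\lambda(t)+t$ is positive and increases, so $0\le\lambda(t)-t_-\le\lambda(0)<1$. Hence $|\lambda(t+d)-d_-|\le1+|t|$, and integration in $d$ gives (6). Inequality (7) follows from (6), $\lambda(t)\le1+|t|$ and $|L''|\le1$. ∎

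Put $u_i=s_iy_i/\sigma_n$, $b=\tau\sigma_n$ and $\mathbf v=-\boldsymbol\theta$, so that $U_i=bu_i+V_i$ when $s_i=1$. Write $\boldsymbol\xi=(\boldsymbol\alpha,\mathbf v,b)$, and add the constant $n_1\log\sigma_n$ to $\ell_n$. We have
$$\sum_iu_i^2=n_1,\qquad\sum_i(u_i)_+^2=n_1Q_n,\qquad\sum_i|u_i||\mathbf z_i|=o_p(n).\tag{8}$$
For the last relation, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i|u_i||\mathbf z_i|\le\frac t{n\sigma_n}\sum_i|\mathbf z_i|+\Big(\frac1n\sum_is_i|\mathbf z_i|^21\{|y_i|>t\}\Big)^{1/2},$$
and we let $n\to\infty$ and then $t\to\infty$. Define
$$M(\boldsymbol\xi,\rho;q)=G(\boldsymbol\alpha,\mathbf v,\rho)+p_1\left[\log b-b^2\{1+w(\rho,q)k^2\}/2\right].$$
Compact sets below lie in $\{b>0,\ |\rho|<1\}$.

**Lemma 2.** *Under C1 and C2, $n^{-1}\ell_n-M(\,\cdot\,;Q_n)\to0$ in probability, uniformly on compact sets. Moreover, $\sup\ell_n\ge-1.2n$ in every model, while $\ell_n<-2n$ outside a compact set $\mathcal K$, with probability as close to one as desired.*

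*Proof.* Apply (6) to $L(Z_i+kbu_i)$ and expand $U_i^2$. The first claim then follows from (8) and the uniform law of large numbers. At $\boldsymbol\alpha=\mathbf v=0$, $b=1$, $\rho=0$, the log-likelihood is $-n\log2-n_1/2\ge-1.2n$.

Suppose that $\ell_n\ge-2n$. By (8) and C1, $\sum_is_iU_i^2\ge cn(b^2+|\mathbf v|^2)$. Since $L\le0$, this bounds $b$, $1/b$ and $|\mathbf v|$. Lemma 1 now gives
$$\sum_i(1-s_i)(A_i)_+^2+r^{-2}\sum_is_i(A_i+\rho U_i)_-^2\le Cn.\tag{9}$$
Because $A_-^2\le2(A+\rho U)_-^2+2U^2$, it follows that $\sum_i\{(1-s_i)(A_i)_+^2+s_i(A_i)_-^2\}\le Cn$. By C1 and the uniform law on the unit sphere, this sum is at least $cn|\boldsymbol\alpha|^2$. So $\boldsymbol\alpha$ is bounded. Finally, (8) gives
$$\sum_is_i(A_i+\rho U_i)_-^2\ge n_1\rho^2b^2\min(Q_n,1-Q_n)-o_p(n).$$
Since $\min(Q_n,1-Q_n)\ge c$, (9) bounds $r$ away from zero. ∎

The same bounds, with expectations in place of sums, show that $G\to-\infty$ as $|\boldsymbol\alpha|+|\mathbf v|\to\infty$, uniformly in $\rho$. It is also strictly concave for fixed $\rho$, so its maximizer is unique and continuous in $\rho$. The maximum of $M$ over $\boldsymbol\xi$ in model $\gamma$ is $\Psi_\gamma(\rho,q)-p_1/2$, attained with $b=(1+wk^2)^{-1/2}$.

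### A.2 Proof of Proposition 1

(i) Maximizers exist because $\Psi_\gamma$ is continuous and tends to $-\infty$ as $|\rho|\to1$. The statements about zero and about the sign follow from (3) and the evenness of $H_\gamma$.

For uniqueness, take $q>1/2$, the other case being symmetric. Let $t$ and $t'$ be values of $k^2$ at maximizers for two values $w<w'$ of $1-q$. Adding the two optimality inequalities gives
$$\frac{1+w't}{1+wt}\ge\frac{1+w't'}{1+wt'},$$
so $t\ge t'$. The intervals spanned by the sets of maximizers thus have disjoint interiors, and only countably many are non-degenerate.

(ii) Existence follows from Lemma 2. Let $\bar q$ be a value at which the maximizer of $M(\,\cdot\,;\bar q)$ is unique, and fix a ball about that maximizer. By continuity on $\mathcal K$ and Lemma 2, there are a neighbourhood of $\bar q$ and a smaller ball with the following property. When $Q_n$ is in the neighbourhood, the infimum of $\ell_n$ on the smaller ball exceeds its supremum outside the larger ball by $cn$.

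The smaller ball has prior mass at least $c\sigma_n^{-a_\tau}$, which is only polynomially small. So the larger ball contains the estimator and has posterior mass tending to one. Finitely many such neighbourhoods contain $Q_n$ with probability as close to one as desired. Any selection of maximizers of $M$ is continuous at each such $\bar q$, so the continuous mapping theorem gives (ii), jointly with the convergence of $\hat b$.

(iii) The probability follows from (i), since $Q$ has no atoms. Stationarity of $G$ in the intercept of $\mathbf v$ gives $E_1V=kE_1\lambda(Z)$. Hence $\mathbf v_\gamma(\rho)\ne0$ for $\rho\ne0$, whereas $\mathbf v_\gamma(0)=0$. It remains to note that $\hat{\boldsymbol\beta}/\sigma_n=-\hat{\mathbf v}/\hat b$. ∎

### A.3 Proof of Proposition 2

(i) Under probit selection, $H_\gamma(0)=G(\boldsymbol\alpha^\circ,0,0)$. Take $A=A^\circ$ and $V=kg_\gamma$, and use $|L''|\le1$. This gives
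$$H_\gamma(\rho)-H_\gamma(0)\ge p_1\underline q_\gamma k^2/2+\mathcal O(k^4),$$
so $q_\gamma\ge\underline q_\gamma$.

For the upper bound, put $f(r)=1-r+r\log r$ and $\mu=\lambda^\circ+A^\circ$. Since $(\log\lambda)'(t)=-\{\lambda(t)+t\}$ decreases, $\lambda(A^\circ+d)\le\lambda^\circ\exp(-\mu d)$ for $d\ge0$. Therefore
$$L(A^\circ+d)-L(A^\circ)-r\lambda^\circ d\le\lambda^\circ\sup_{d\ge0}\left\{\frac{1-\exp(-\mu d)}\mu-rd\right\}=\frac{\lambda^\circ}\mu f(r).$$
For $d<0$ the left side is non-positive by concavity, so the bound holds for all $d$. Apply it with $d=Z-A^\circ$, for which $rd=A+\rho V-rA^\circ$. Bound $L(-A)$ by its tangent at $-A^\circ$. The terms in $A-A^\circ$ cancel in expectation, because
$$E[(1-s)\lambda(-A^\circ)\mid\mathbf x]=\phi(A^\circ)=E[s\lambda^\circ\mid\mathbf x].$$
Thus
$$\begin{aligned}\frac{G-H_\gamma(0)}{p_1}&\le(1-r)a+\rho E_1[g_\gamma V]-\frac{E_1V^2}2+Kf(r)\\&\le\frac{1-r^2}2\,\underline q_\gamma+\frac{(1-r)^2}2\,a+Kf(r).\end{aligned}$$

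On $(0,1]$ we have
$$\frac{(1-r)^2}2\le f(r)\le\frac13\left\{\log\frac{1+r^2}{2r^2}-\frac{1-r^2}2\right\}.$$
Indeed, all three functions and their first derivatives vanish at $r=1$. Their second derivatives are $1$, $1/r$ and at least $(2/r^2+1)/3\ge1/r$. Under the stated condition, it follows that
$$\frac{2\{H_\gamma(\rho)-H_\gamma(0)\}}{p_1}\le2\underline q_\gamma\log\left(1+\frac{k^2}2\right)\le\log(1+\underline q_\gamma k^2).$$
The last step uses concavity and $2\underline q_\gamma\le1$. Hence $q_\gamma\le\underline q_\gamma$.

(ii) The measure $\phi(A^\circ)\,dP$ has mass $\phi(m)/D$. After normalization, it gives $A^\circ$ the law $N(m/D,1-D^{-2})$. Hence $E_1\lambda^\circ=\lambda(m)/D$ and $a=m\lambda(m)/D^2$.

Let $\Sigma_\gamma$ be the covariance matrix of the covariates in $\gamma^O$, and let $\mathbf c$ be their covariance with $(A^\circ+\epsilon)/D$. Then $\mathbf c^\top\Sigma_\gamma^{-1}\mathbf c=R_\gamma^2$. Given $s=1$, their covariance matrix is $\Sigma_\gamma-\delta(m)\mathbf c\mathbf c^\top$. Their covariance with $\lambda^\circ=E(\epsilon\mid\mathbf x,s=1)$ is $-\delta(m)\mathbf c/D$. Therefore
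$$E_1g_\gamma^2=\frac{\lambda(m)^2}{D^2}+\frac{\delta(m)^2R_\gamma^2}{D^2\{1-\delta(m)R_\gamma^2\}},$$
which gives (4). In the full model, the same calculation shows that the coefficient of $x_j$ in $g_\gamma$ is $-\underline q_\gamma\alpha_j^\circ$.

The inequality of Sampford (1953) states that $\lambda(t)+t>(t+\sqrt{t^2+8})/4$. Its reciprocal form is $1/\{\lambda(t)+t\}<(\sqrt{t^2+8}-t)/2$. Jensen's inequality under the normalized measure then gives
$$K\le\frac{\lambda(m)}D\left(\frac32+\frac{m_-}D\right).$$
So $a_++K\le\lambda(m)(|m|+3D/2)/D^2$, which is at most $3\underline q_\gamma$ under (5). Part (i) applies if $\underline q_\gamma\le1/2$. If $\underline q_\gamma\ge1/2$, both probabilities equal one. ∎

### A.4 Lemmas for model selection

We now work in the full model and drop the subscript $\gamma$. Under C3, let $T$ be $A^\circ$ standardized. Complete $T$ to linear coordinates $(T,\mathbf x^\perp)$ of $\mathbf x$, with $\mathbf x^\perp$ standard normal and independent of $(T,\epsilon,e)$. The proportionality in the next lemma is of the type found by Li and Duan (1989).

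**Lemma 3.** *Under C3, the functions $A$ and $V$ that maximize $G$ for fixed $\rho$ are affine in $T$. If $\rho\ne0$, both have non-zero slope.*

*Proof.* The reflection $\mathbf x^\perp\mapsto-\mathbf x^\perp$ preserves the law of $(\mathbf x,s)$, so it preserves the unique maximizer. Let $\bar a$, $\bar v$ and $\bar z=(\bar a+\rho\bar v)/r$ be the slopes of $A$, $V$ and $Z$ on $T$. Stationarity in $\mathbf v$ gives
$$\bar v\operatorname{Var}_1(T)=k\operatorname{Cov}_1\{\lambda(Z),T\}.$$
Let $\rho\ne0$. If $\bar z\ne0$, strict monotonicity of $\lambda$ gives $\rho\bar v\bar z<0$. Then $\bar v\ne0$ and $\bar a=r\bar z-\rho\bar v\ne0$. If $\bar z=0$, then $\bar v=\bar a=0$, so $A$ and $Z$ are constant. The derivative of $G$ in $\bar a$ is then $\{\lambda(-A)+\lambda(Z)/r\}E[sT]>0$, a contradiction. ∎

From here to the end of Section A.5, assume C2 and C3. Let $\mu_n=E[e\,1\{|e|\le n^{1/\nu}\}]$, which is $o(n^{1/\nu-1/2})$. Let $\boldsymbol\beta_n$ be $\boldsymbol\beta^\circ$ with $\mu_n$ added to its intercept. We recompute $\sigma_n$, $Q_n$ and $u_i$ from the residuals $y_i-\mathbf z_i^\top\boldsymbol\beta_n$, so that
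$$u_i=\frac{s_i(\kappa\epsilon_i+e_i-\mu_n)}{\sigma_n},\qquad\boldsymbol\theta=\frac{b\boldsymbol\beta_n}{\sigma_n}-\mathbf v.\tag{10}$$
Since $\sum_i(\mathbf z_i^\top\boldsymbol\beta_n)^2=o_p(n^{2/\nu})$, this changes $\sigma_n$ by a factor $1+o_p(1)$ and $Q_n$ by $o_p(1)$. It thus changes $E_n$ by an event of vanishing probability. Relations (8) and Lemma 2 remain valid. The linear map between $\boldsymbol\xi$ and $\boldsymbol\psi=(\boldsymbol\alpha,\boldsymbol\theta,b)$ is bounded, with bounded inverse.

**Lemma 4.** *Fix $\bar\rho<1$. Uniformly in $|\rho|\le\bar\rho$, the maximizer $\hat{\boldsymbol\xi}(\rho)$ of $\ell_n(\cdot,\rho)$ differs by $o_p(1)$ from that of $M(\cdot,\rho;Q_n)$. With $P_n(\rho)=\ell_n(\hat{\boldsymbol\xi}(\rho),\rho)$,*
$$cn|\boldsymbol\xi-\hat{\boldsymbol\xi}(\rho)|^2\le P_n(\rho)-\ell_n(\boldsymbol\xi,\rho)\le Cn|\boldsymbol\xi-\hat{\boldsymbol\xi}(\rho)|^2\tag{11}$$
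*on a ball of fixed radius. Moreover, $|\hat\alpha_j(\rho)|+|\hat v_j(\rho)|\le Cn^{-1/2}$ for all $j\ge1$ outside $S$.*

*Proof.* The first claim follows from Lemma 2 and concavity. In a direction $(\dot{\boldsymbol\alpha},\dot{\mathbf v},\dot b)$, the negative second derivative of $\ell_n$ is at least
$$\sum_is_i(\dot bu_i+\mathbf z_i^\top\dot{\mathbf v})^2+\sum_i(1-s_i)\delta(-A_i)(\mathbf z_i^\top\dot{\boldsymbol\alpha})^2 .$$
By (8), C1 and $|L''|\le1$, the eigenvalues of the negative Hessian therefore lie in $[cn,Cn]$ on compact sets. This proves (11).

Let $\tilde{\boldsymbol\xi}(\rho)$ be the maximizer when $A$ and $V$ are restricted to be affine in $T$. It is measurable with respect to $\mathcal F=\sigma(T_i,\epsilon_i,e_i:i\le n)$. By Lemma 3, it has the same limit as $\hat{\boldsymbol\xi}(\rho)$. The mixed derivatives in $\rho$ and $\boldsymbol\xi$ of the restricted log-likelihood are at most $C\sum_i(1+|T_i|+|u_i|)^2\le Cn$. The implicit function theorem then gives $|\tilde{\boldsymbol\xi}'(\rho)|\le C$.

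The gradient of $\ell_n(\cdot,\rho)$ at $\tilde{\boldsymbol\xi}(\rho)$ has at most two non-zero blocks, each of the form $\sum_if_i(\rho)\mathbf x_i^\perp$. Here $f_i$ is the derivative of the $i$th term of (1) in $A_i$ or $V_i$. It is $\mathcal F$-measurable, and
$$|f_i|+|f_i'|\le C(1+|T_i|+|u_i|)$$
on an $\mathcal F$-measurable event of high probability. Now
$$\sup_{|\rho|\le\bar\rho}\Big|\sum_if_i(\rho)\mathbf x_i^\perp\Big|\le\Big|\sum_if_i(0)\mathbf x_i^\perp\Big|+\int_{-\bar\rho}^{\bar\rho}\Big|\sum_if_i'(\rho)\mathbf x_i^\perp\Big|\,d\rho.$$
Given $\mathcal F$, the right side has expectation at most $C\sqrt n$. The Hessian bound yields $\sup_\rho|\hat{\boldsymbol\xi}-\tilde{\boldsymbol\xi}|\le Cn^{-1/2}$. The slopes of $\tilde{\boldsymbol\xi}$ vanish outside $S$, which completes the proof. ∎

Near $\rho=0$, an ordinary Taylor expansion fails because the largest $u_i$ are of order $\sqrt n$. The next lemma replaces it. Put
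$$\mathbf h=(\boldsymbol\alpha-\boldsymbol\alpha^\circ,\mathbf v,b-1,\rho),\qquad\zeta=\kappa/\sigma_n,\qquad\Delta=E_1[(\lambda^\circ-g)^2].$$
We have $\Delta>0$ because $\lambda$ is not affine. Let $p_1\mathcal I$ be the probit information matrix, and define
$$\begin{aligned}N(\mathbf h)={}&-\tfrac12(\boldsymbol\alpha-\boldsymbol\alpha^\circ)^\top\mathcal I(\boldsymbol\alpha-\boldsymbol\alpha^\circ)-(b-1)^2-\tfrac12E_1\big[\{V-(\rho-\zeta)g\}^2\big]\\&-\tfrac12\{w(\rho,Q_n)-\underline q\}\rho^2+\zeta\Delta\rho+\tfrac12\zeta^2E_1g^2 .\end{aligned}$$

**Lemma 5.** *For each $\eta>0$ there are $c_\eta,C_\eta>0$ such that*
$$|\ell_n(\mathbf h)-\ell_n(0)-np_1N(\mathbf h)|\le\eta n|\mathbf h|^2+C_\eta\qquad\text{for }|\mathbf h|\le c_\eta.$$

*Proof.* By (7) and (8),
$$\begin{aligned}\ell_n={}&\sum_i\big[(1-s_i)L(-A_i)+s_i\{L(Z_i)-V_i^2/2\}\big]+n_1\{\log b-b^2(1+wk^2)/2\}\\&+b\sum_iu_i\{k\lambda(Z_i)-V_i\}+\sum_i\chi_i,\end{aligned}$$
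where $|\chi_i|\le C\min(\rho^2u_i^2,\ |\rho||u_i||\mathbf z_i|)$. Call an error negligible if, for small $|\mathbf h|$, it is bounded by an arbitrarily small multiple of $n|\mathbf h|^2$ plus $\mathcal O_p(\sqrt n)|\mathbf h|$. We expand the four terms about $\mathbf h=0$.

*First term.* The summands are independent and identically distributed, with second derivatives bounded by $C|\mathbf z_i|^2$. The gradient at zero is the probit score, which is $\mathcal O_p(\sqrt n)$. By the uniform law for the Hessian, the increment is, up to a negligible error,
$$np_1\left\{-\tfrac12(\boldsymbol\alpha-\boldsymbol\alpha^\circ)^\top\mathcal I(\boldsymbol\alpha-\boldsymbol\alpha^\circ)+\tfrac12a\rho^2+\rho E_1[gV]-\tfrac12E_1V^2\right\}.$$

*Second term.* Its increment is $-np_1\{(b-1)^2+w\rho^2/2\}$, up to a negligible error.

*Third term.* By (8), it equals $\sum_iu_i(\rho\lambda_i^\circ-V_i)+o_p(n)|\mathbf h|^2$. For square integrable $f$,
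$$\sum_is_if(\mathbf x_i)(e_i-\mu_n)=\mathcal O_p(n^{1/\nu}).$$
Indeed, the part with $e_i$ truncated at $n^{1/\nu}$ is centred and has variance $\mathcal O(n^{2/\nu})$. The rest is bounded by the Cauchy–Schwarz inequality, since $\sum_ie_i^2=\mathcal O_p(n^{2/\nu})$ and $\sum_if(\mathbf x_i)^21\{|e_i|>n^{1/\nu}\}$ has bounded mean. Consequently
$$\sum_iu_if(\mathbf x_i)=np_1\zeta E_1[\lambda^\circ f]+\mathcal O_p(\sqrt n).$$
Up to a negligible error, the third term is therefore $np_1\zeta\{\rho(\Delta+E_1g^2)-E_1[gV]\}$.

*Fourth term.* Split the sum at $|e_i|=tn^{1/\nu}$, with $t$ small. We have
$$E\sum_ie_i^21\{|e_i|\le tn^{1/\nu}\}\le Ct^{2-\nu}n^{2/\nu}.$$
So the indices below the split contribute at most $\{Ct^{2-\nu}+o_p(1)\}n\rho^2$, with $C$ independent of $t$. The sum of $|\mathbf z_i|^2$ over the other indices has bounded mean. By the Cauchy–Schwarz inequality and (8), those indices contribute $\mathcal O_p(\sqrt n)|\rho|$. The fourth term is thus negligible.

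Adding the terms and completing the square in $V$ gives $N$. Finally, $C\sqrt n|\mathbf h|\le\eta n|\mathbf h|^2/2+C^2/(2\eta)$. ∎

The last lemma turns such bounds into Bayes factors. It does not require curvature of the profile likelihood in $\rho$. Denote the slope coordinates of $\boldsymbol\psi$, from both equations, by $\omega_j$.

**Lemma 6.** *Let $\bar\gamma$ be a model and $J\subset[-\bar\rho,\bar\rho]$. For $\rho\in J$, let $\bar{\boldsymbol\psi}(\rho)$ lie in a fixed compact set. Let $P^\pm$ be functions on $J$, and put $W=\int_J\exp(P^-)\,d\rho$. All of $J$, $\bar{\boldsymbol\psi}$ and $P^\pm$ may depend on the data. Suppose that $\int_J\exp(P^+)\,d\rho\le CW$ and that the following hold.*

(a) *For $\rho\in J$ and $\boldsymbol\psi$ in a ball of small fixed radius about $\bar{\boldsymbol\psi}(\rho)$,*
$$P^-(\rho)-Cn|\boldsymbol\psi-\bar{\boldsymbol\psi}|^2\le\ell_n\le P^+(\rho)-cn|\boldsymbol\psi-\bar{\boldsymbol\psi}|^2 .$$

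(b) *Outside this region, $\ell_n\le\log W-n^c$.*

(c) *On $J$, $|\bar\omega_j|\le Cn^{-1/2}$ for $j\notin\bar\gamma$. For $j\in\bar\gamma$, $ct_j\le|\bar\omega_j|\le Ct_j$, where $t_j\ge n^{c-1/2}$ does not depend on $\rho$.*

*Then statements (i) and (ii) of Proposition 3 hold with $\bar\gamma$ in place of $\gamma_n$.*

*Proof.* Let $l=0$ for the local prior and $l=1$ for the MOM prior. The $g$-prior covariance matrices converge to non-singular limits. So, on the region in (a), the prior density of $(\boldsymbol\psi,\rho)$ under any $\gamma$ is within constant factors of $\sigma_n^{-a_\tau}\prod_{j\in\gamma}\omega_j^{2l}$.

Integrate over $\rho\in J$ and over a cube of side $n^{-1/2}$ about the projection of $\bar{\boldsymbol\psi}(\rho)$ on $\bar\gamma$. This shows that the marginal likelihood of $\bar\gamma$ is at least
$$c\,W\sigma_n^{-a_\tau}n^{-(d_{\bar\gamma}+3)/2}\prod_{j\in\bar\gamma}t_j^{2l},\tag{12}$$
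which exceeds $Wn^{-C}$. By (b) and propriety of the priors, the complement of the region contributes at most $W\exp(-n^c)$ to any marginal likelihood.

Let $\gamma\supset\bar\gamma$, and put $t_j=n^{-1/2}$ for $j\notin\bar\gamma$. Then $|\omega_j|\le Ct_j(1+\sqrt n|\boldsymbol\psi-\bar{\boldsymbol\psi}|)$ for all $j$. Gaussian integration bounds the contribution of the region by (12) times $Cn^{-(l+1/2)(d_\gamma-d_{\bar\gamma})}$.

If $\gamma$ omits some $j\in\bar\gamma$, then $|\boldsymbol\psi-\bar{\boldsymbol\psi}|\ge ct_j$ throughout $\gamma$. The region then contributes at most $CW\exp(-cnt_j^2)$, and (ii) follows. ∎

### A.5 Proofs of Proposition 3 and Corollary 1

Since $Q$ has no atoms, we may discard small neighbourhoods of finitely many values of $Q_n$. These are $0$, $1$, $q^*$, $1-q^*$ and at most $|S|$ values specified in Case 3. It therefore suffices to verify Lemma 6 on $\{Q_n\in I\}$, where $I$ is a compact interval avoiding these values.

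**Case 1: $\min(q,1-q)<q^*$ on $I$.** By (3) and compactness, $\max_\rho\Psi(\rho,q)\ge\Psi(0,q)+c$ on $I$. By Lemma 2, there are $0<\rho_1<\bar\rho<1$ such that $\ell_n\le\sup\ell_n-cn$ unless $\rho\in J=\{\rho_1\le|\rho|\le\bar\rho\}$.

Take $P^\pm=P_n$, and let $\bar{\boldsymbol\psi}(\rho)$ correspond to $\hat{\boldsymbol\xi}(\rho)$. Uniform convergence and continuity of $\Psi$ give $\log W\ge\sup\ell_n-o_p(n)$. Conditions (a) and (b) now follow from (11) and concavity.

By Lemmas 3 and 4 and by (10), $\hat\alpha_j$ and $\hat\theta_j$ are bounded away from zero on $J$ for $j\in S$. For the other slopes, uniformly on $J$,
$$\hat\alpha_j=\mathcal O_p(n^{-1/2}),\qquad\hat\theta_j=\hat b\beta_j^\circ/\sigma_n+\mathcal O_p(n^{-1/2}).\tag{13}$$
Now $\sqrt n/\sigma_n$ is of exact order $n^{1-1/\nu}$. Thus (c) holds with $\bar\gamma=(O\cup S,S)$ if $\nu>1$, and with $\bar\gamma=(S,S)$ if $\nu\le1$.

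**Preparation for the other cases.** Suppose now that $\min(q,1-q)>q^*$ on $I$. By Proposition 2, $w-\underline q\ge c$ for both signs of $\rho$. So $N$ is strongly concave, with Lipschitz gradient. Put $w_\kappa=w(\kappa,Q_n)$. The maximizer $\mathbf h^*$ of $N$ is given by
$$\boldsymbol\alpha=\boldsymbol\alpha^\circ,\qquad b=1,\qquad\rho^*=\frac{\zeta\Delta}{w_\kappa-\underline q},\qquad V=(\rho^*-\zeta)g,$$
and $|\mathbf h^*|\le C|\zeta|$. Put $\ell^*=\ell_n(0)+np_1N(\mathbf h^*)$, which is at least $\ell_n(0)$. For small $\eta$ and $|\mathbf h|\le c_\eta$, Lemma 5 gives
$$-Cn|\mathbf h-\mathbf h^*|^2-\Omega_n\le\ell_n(\mathbf h)-\ell^*\le-cn|\mathbf h-\mathbf h^*|^2+\Omega_n,\tag{14}$$
where $\Omega_n=C\eta n\zeta^2+C_\eta$, and $c$ and $C$ do not depend on $\eta$. Also, $\mathbf h=0$ is the unique maximizer of $M(\,\cdot\,;q)$ for every $q\in I$. By Lemma 2, outside any fixed neighbourhood of zero,
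$$\ell_n\le\ell^*-c'n\tag{15}$$
for some $c'>0$.

**Case 2: $\kappa=0$ or $\nu\le1$.** Here $n\zeta^2$ and $\Omega_n$ are bounded. Let $J$ be a small fixed interval about zero, and let $\bar{\boldsymbol\psi}$ correspond to $\mathbf h^*$. Take
$$P^+=\ell^*+\Omega_n-cn(\rho-\rho^*)^2,\qquad P^-=\ell^*-\Omega_n-Cn(\rho-\rho^*)^2 .$$
Both integrals are of exact order $n^{-1/2}\exp(\ell^*)$, and (14) and (15) give (a) and (b). The slopes are $\bar\alpha_j=\alpha_j^\circ$ and $\bar\theta_j=\beta_j^\circ/\sigma_n+\mathcal O(|\zeta|)$. Thus (c) holds with $\bar\gamma=(\varnothing,S)$ if $\nu\le1$, and with $\bar\gamma=(O,S)$ if $\nu>1$ and $\kappa=0$.

**Case 3: $\kappa\ne0$ and $\nu>1$.** Now $n\zeta^2$ is of exact order $n^{2-2/\nu}$, so $\Omega_n\le C\eta n\zeta^2$ for large $n$. Take $J=\{|\rho-\rho^*|\le\eta^{1/3}|\zeta|\}$, with $P^\pm$ and $\bar{\boldsymbol\psi}$ as in Case 1. Condition (a) is (11).

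By (14), $\log W\ge\ell^*-\Omega_n-C\log n$. For $\rho\notin J$, (14) and (15) give
$$\ell_n\le\ell^*-c\eta^{2/3}n\zeta^2+\Omega_n.$$
For $\rho\in J$ and $\boldsymbol\psi$ outside the ball, concavity gives $\ell_n\le\ell^*+\Omega_n-cn$. Hence (b) holds for small $\eta$.

For $\rho\in J$, compare $\hat{\boldsymbol\xi}(\rho)$ in (14) with the point $\boldsymbol\xi^*$ corresponding to $\mathbf h^*$. This gives $|\hat{\boldsymbol\xi}(\rho)-\boldsymbol\xi^*|\le C\eta^{1/3}|\zeta|$. The coefficient of $x_j$ in $g$ is $-\underline q\alpha_j^\circ$, so (10) yields
$$\sigma_n\hat\theta_j=\beta_j^\circ+\kappa\,\underline q\,\alpha_j^\circ\left(\frac\Delta{w_\kappa-\underline q}-1\right)+\mathcal O(\eta^{1/3}).$$
For $j\in O\setminus S$, the leading term is $\beta_j^\circ\ne0$. For each $j\in S$, it vanishes for at most one value of $Q_n$, and these are the values discarded at the start. So for small $\eta$, $\hat\theta_j$ is of exact order $1/\sigma_n$ for all $j\in O\cup S$. Together with (13) and $\hat{\boldsymbol\alpha}\to\boldsymbol\alpha^\circ$, this gives (c) with $\bar\gamma=(O\cup S,S)$.

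In every case $\bar\gamma=\gamma_n$. There are finitely many models, so Proposition 3 follows.

The first claim of Corollary 1 follows from the second row of the table. For the second, set $\rho=\zeta=0$. Then $N$ is a negative definite quadratic form and zero is the unique maximizer of $M$, whatever the value of $Q_n$. Case 2 and Lemma 6 apply with the integrals over $\rho$ omitted. ∎

### A.6 Proof of Proposition 4

Let $e$ have mean zero and variance one, and put $b=\tau$ and $\mathbf v=b\boldsymbol\beta^\circ-\boldsymbol\theta$. The expected log-likelihood is
$$E\left[(1-s)L(-A)+s\{L(Z+kbe)-V^2/2\}\right]+p_1(\log b-b^2/2).$$
Its supremum at $\rho=0$ is $H(0)-p_1/2$. By (6), at any fixed parameter it differs from $M(\boldsymbol\xi,\rho;Ee_+^2)$ by at most $CE|e|$.

Let $e$ be the standardized version of $(1-\eta)N(0,1)+\eta N(\eta^{-1},1)$. As $\eta\to0$, $E|e|\to0$ and $Ee_+^2\to1$. Since $q^*>0$ by (4), some fixed parameter has $M(\boldsymbol\xi,\rho;1)>H(0)-p_1/2$. Hence, for small $\eta$, no maximizer has $\rho=0$. If $q^*>1/2$, the same argument applies to the standardized version of $(1-\eta)N(0,1)+\eta N(0,\eta^{-2})$, for which $Ee_+^2=1/2$.

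Fix $b$ and $\rho\ne0$ at a maximizer. The proof of Lemma 3 applies with $\lambda(Z)$ replaced by $E\{\lambda(Z+kbe)\mid Z\}$, which is again positive and strictly decreasing in $Z$. So $V$ has a non-zero slope on $T$, and $\theta_j=-v_j\ne0$ for every $j\in S\setminus O$. ∎
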